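# Compositional Learning of Interleaved Hidden Markov Models through Order Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several hidden Markov models (HMMs) write to one stream in random turns, and the symbols carry no record of their source. The stream is itself an HMM, but its state space is exponential in the number of sources. We show that the sources can be learned from a single stream in time polynomial in the *sum* of their sizes, even when all of them use the whole alphabet. Our approach adapts order discrepancies from compositional automata learning. A table indexed by nested discrepancies has a rank that adds over the components, whereas the rank of the usual Hankel matrix multiplies. One singular value condition on this table suffices to find the number of components and separate them. Standard components that are also individually non-degenerate are recovered with all their parameters. We prove that the table condition holds after a small random perturbation of the emissions, for any polynomial number of such components with suitably bounded sizes.

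## 1. Introduction

Event streams often merge the activity of independent sources. Examples arise in intrusion detection and genomics [BGK04], computer forensics [SSW12] and activity recognition [Lan08]. Batu, Guha and Kannan [BGK04] introduced the corresponding learning problem: given one long stream, recover the sources that were interleaved to produce it.

The theory is well developed for Markov sources over disjoint alphabets. Seroussi, Szpankowski and Weinberger [SSW12] leave overlapping alphabets aside as a harder problem, and note that hidden Markov sources had been studied mostly by experiment. The obstacle is state explosion. An interleaving of $m$ HMMs with $d$ states each has $d^m$ states, and exact inference is NP-hard even when the parameters are known [Lan08]. This leaves the following question.

> Can an interleaving of many HMMs over a shared alphabet be learned in time polynomial in the total size of its components?

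Some non-degeneracy assumption is to be expected, since a single degenerate HMM can encode parity with noise [MR06].

In this paper, we give a positive answer for non-degenerate and for smoothed instances. Our starting point is the compositional learner of Henry, Mousavi, Neele and Sammartino [HMNS25]. It compares global observations with what their projections predict. A mismatch yields a *discrepancy*, such as two symbols whose order matters, and a single component must then account for a whole discrepancy.

This principle has a quantitative form. The difference between the probabilities of $ab$ and $ba$ is a sum of contributions of single components, because the ways of drawing the two symbols from different components cancel. The cancellation persists when discrepancies are nested. We thus obtain many observable quantities that are additive over components, without knowing what the components are.

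Our contributions are as follows:

- We construct an observation table whose rank is at most the sum of the component sizes (Proposition 4.4).
- We show that the decomposition can be read from fourth-order observations whenever this table has full rank (Proposition 6.2).
- We give a polynomial-time algorithm that recovers general components up to an unavoidable ambiguity, and recovers the actual parameters of non-degenerate standard components (Theorem 7.1).
- We establish the rank condition in a smoothed model. For every fixed $k$, it holds over $n$ symbols with up to $c_kn$ states per component and $c_kn^k$ states in total (Theorem 8.4).

## 2. Related Work

Batu et al. [BGK04] learn interleaved Markov chains with disjoint state sets, and treat two overlapping chains under a technical condition. Seroussi et al. [SSW12] prove uniqueness and consistency results for finite-memory sources over disjoint alphabets, also allowing the switch between sources to have memory. Minot and Lu [ML14] adapt HMM estimation to overlapping chains. Landwehr [Lan08] and Bao et al. [BZLW24] fit interleaved HMMs by expectation maximization with approximate inference. We know of no earlier polynomial guarantee for an unbounded number of hidden components over a shared alphabet. In mixtures of Markov chains [GKV16], each trajectory has a single source, so the interleaving problem does not arise.

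A single HMM can be learned under rank conditions [MR06, HKZ12], in some overcomplete regimes [SKLV17, BCPV19], or with conditional queries [LM25]. These guarantees are polynomial in the number of states or the rank of the whole process. Both are exponential in $m$ on every instance that we learn (Remark 7.2).

Several of our tools have precedents. Nested discrepancies are Lie polynomials, whose relation to shuffles goes back to Ree [Ree58]. Fliess [Fli83] restricted Hankel matrices to Lie polynomials in nonlinear realization theory. Separation by fourth-order cumulants, and detection of rank-one matrices by their minors, come from independent component analysis [Car91, Car98]. Our final diagonalization is that of Chang [Cha96] and Mossel and Roch [MR06]. The small-ball argument in Section 8 follows the inductive approach of smoothed tensor analysis [BCMV14, ADM+18, BESV24].

## 3. Preliminaries

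**Notation and terminology.** The alphabet $\Sigma$ has $n\ge2$ symbols. We write $\mathbf 1$ for the all-ones column, $e_v$ for the standard basis columns, $A^+$ for the pseudoinverse and $\sigma_j(A)$ for the $j$-th largest singular value. Unmarked norms are Euclidean or spectral.

### 3.1. Hidden Markov Models and their Interleavings

**Definition 3.1 (HMM).** An HMM with $d\ge2$ states is a family of nonnegative $d\times d$ matrices $T(a)$, for $a\in\Sigma$, whose sum $M$ is stochastic and irreducible. It is *standard* if $T(a)=M\operatorname{diag}(O(\cdot,a))$ for a stochastic $d\times n$ emission matrix $O$.

**Definition 3.2 (Interleaving).** A *system* consists of $m$ HMMs, called *components*, and positive weights $\alpha_1,\dots,\alpha_m$ of sum one. At each step, component $i$ is selected with probability $\alpha_i$, independently of the past. It moves from its state $v$ to $v'$ and emits $a$ with probability $T_i(a)(v,v')$. The other components keep their states.

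Let component $i$ have $d_i$ states, transition matrix $M_i$ and stationary row vector $\pi_i$. Put
$$X_i(a)=\alpha_iT_i(a),\qquad N=\sum_i(d_i-1).$$
Write $A^{(i)}$ for $A$ acting on the $i$-th factor of $\bigotimes_j\mathbb R^{d_j}$. The stream is generated by the matrices
$$X(a)=\sum_iX_i(a)^{(i)}.\tag{1}$$
With $\pi=\bigotimes_i\pi_i$, a word $w$ has stationary probability $P(w)=\pi X(w)\mathbf 1$. Here $X$ and $X_i$ extend multiplicatively to words. We further extend $X$, $X_i$ and $P$ linearly to real combinations of words, and put $u_i(p)=\pi_iX_i(p)\mathbf 1$.

General components cannot be recovered completely. If $X_1(a)$ has a positive diagonal, we can move a small multiple of $I$ from $X_1(a)$ to $X_2(a)$ and adjust the weights, without changing (1). The next definition discards this freedom.

**Definition 3.3 (Centered model).** A *centered model* of component $i$ is a family
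$$B_i(a)=G_i^{-1}\big(X_i(a)-u_i(a)I\big)G_i,$$
where $G_i$ is invertible, $\pi_iG_i=e_1^\top$ and $G_ie_1=\mathbf 1$.

Centered models and the symbol frequencies $P(a)=\sum_iu_i(a)$ together determine $P$, by (1).

### 3.2. Estimation from a Single Stream

The learner is given a depth $k\ge1$ and a bound $K$ such that:

**(R1)** $n^k\le K$ and, for every $i$, we have $d_i\le K$, $\alpha_i\ge1/K$, and each row of $e^{K(M_i-I)}$ is within total variation distance $1/4$ of $\pi_i$.

Every system satisfies (R1) for some $K$, and (R1) implies $m\le K$. We write *poly* for $K^{O(1)}$, with an absolute exponent.

**Lemma 3.4.** *From any initial state, a stream of length $\mathrm{poly}/\eta^2$ suffices to estimate all $P(w)$ with $|w|\le4k$ to within $\eta$, with probability at least $1-1/(3K)$.*

*Proof.* Let $M=\sum_aX(a)$, so that $e^{t(M-I)}=\bigotimes_ie^{t\alpha_i(M_i-I)}$. By submultiplicativity of mixing, its rows are within $m2^{-\lfloor t/K^2\rfloor}$ of $\pi$. For $g=X(w)\mathbf 1$, the vector
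$$h=\int_0^\infty\big(e^{t(M-I)}g-P(w)\mathbf 1\big)\,dt$$
therefore satisfies $\|h\|_\infty\le2K^3$ and $h-Mh=g-P(w)\mathbf 1$.

Let $Z_j$ be the hidden state after $j$ steps, and let $I_j$ indicate that the next symbols spell $w$. Then
$$I_j-P(w)=\big(I_j-g(Z_j)\big)+\big(h(Z_{j+1})-Mh(Z_j)\big)+\big(h(Z_j)-h(Z_{j+1})\big).$$
The first terms have mean zero and are uncorrelated at distance at least $|w|$. The second are martingale differences, and the third telescope. An average over $T$ positions thus has mean squared error at most $\mathrm{poly}/T$. Apply Chebyshev's inequality to each of the at most $2K^4$ words. ∎

The same integral, for a single component, shows that $M_i-I$ has an inverse of norm at most poly on $\ker\pi_i$.

Call a quantity *estimable* if its norm is at most poly and it can be computed to within $\mathrm{poly}\cdot\eta$ from these estimates, in time $(K/\eta)^{O(1)}$, whenever $\eta$ is below a fixed inverse power of $K$. Matrices already chosen by the algorithm count as exact. We use three standard perturbation facts [SS90].

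- **(S1)** Sums of poly many, and products of a constant number of, estimable quantities are estimable.
- **(S2)** If $A$ is estimable and its nonzero singular values are at least $1/\mathrm{poly}$, then $A^+$ and the orthogonal projection onto its range are estimable. One first discards the small singular values of the estimate.
- **(S3)** Let $A=\sum_j\theta_j\Pi_j$ be estimable, with spectral projectors $\Pi_j$ of norm at most poly and eigenvalues $\theta_j$ at least $1/\mathrm{poly}$ apart. Then the $\Pi_j$ are estimable. This follows by integrating the resolvent, whose norm at $z$ is at most $\sum_j\|\Pi_j\|/|z-\theta_j|$, around each eigenvalue.

We nest these operations only to constant depth, so all exponents remain absolute.

## 4. Foundation and Overview

### 4.1. Discrepancies and Observation Tables

**Definition 4.1 (Order discrepancy).** Write $[p,q]=pq-qp$. A *discrepancy of depth $j$* is an expression $[a_j,[\dots,[a_2,a_1]]]$ with $a_1,\dots,a_j\in\Sigma$. Those of depth one are the symbols. Let $S$ be the list of discrepancies of depth at most $k$, so that $|S|\le2K$.

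**Example 4.2.** Let one component emit $abcabc\dots$ with weight $2/3$, and another emit $badbad\dots$ with weight $1/3$. Then
$$P(ab)=\tfrac4{27}+\tfrac4{81},\qquad P(ba)=\tfrac1{27}+\tfrac4{81}.$$
The term $4/81$ accounts for the two symbols having different sources. It cancels in $P([a,b])=\frac4{27}-\frac1{27}$, leaving one term per component.

In general, operators on different tensor factors commute. Induction on depth therefore extends (1) to
$$X(p)=\sum_iX_i(p)^{(i)}\qquad(p\in S).\tag{2}$$
In particular, $P(p)=\sum_iu_i(p)$. Let $\bar p$ be $p$ minus $P(p)$ times the empty word.

**Definition 4.3 (Observation tables).** For $p,q,s\in S$, put
$$H(p,q)=P(\bar p\,\bar q),\qquad H^s(p,q)=P(\bar p\,\bar s\,\bar q).$$

A discrepancy is a signed sum of at most $2^k\le K$ words, so these tables are estimable.

To describe their structure, let the columns of $V_i$ be an orthonormal basis of $\ker\pi_i$, and let $F_i=(\mathbf 1\mid V_i)$. The inverse of $F_i$ has first row $\pi_i$, followed by the rows of $V_i^\top(I-\mathbf 1\pi_i)$. Define blocks by
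$$F_i^{-1}\big(X_i(p)-u_i(p)I\big)F_i=\begin{pmatrix}0&\lambda_i(p)\\ \rho_i(p)&Y_i(p)\end{pmatrix}.\tag{3}$$
Thus $\lambda_i(p)=\pi_iX_i(p)V_i$ and $\rho_i(p)=V_i^\top(I-\mathbf 1\pi_i)X_i(p)\mathbf 1$.

Let $L_i$ have rows $\lambda_i(p)$ and let $R_i$ have columns $\rho_i(p)$, for $p\in S$. The *local table* is $H_i=L_iR_i$. Place the $L_i$ side by side to form $L$, stack the $R_i$ to form $R$, and put $Y(s)=\bigoplus_iY_i(s)$. All these matrices have norm at most poly.

**Proposition 4.4.** *We have $H=\sum_iH_i=LR$ and $H^s=LY(s)R$. In particular, $H$ has rank at most $N$.*

*Proof.* By (2), $X(\bar p)=\sum_i(X_i(p)-u_i(p)I)^{(i)}$. Expanding a product of such sums assigns each factor to a component. Between $\pi$ and $\mathbf 1$, each term becomes a product over components. It vanishes if some component receives exactly one factor, because of the zero in (3).

With two or three factors, all must therefore go to the same component. The upper left entries of the corresponding products are $\lambda_i(p)\rho_i(q)$ and $\lambda_i(p)Y_i(s)\rho_i(q)$. ∎

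Our non-degeneracy condition says that this rank bound is attained:

**(R2)** $\sigma_N(H)\ge1/K$.

The learner does not need to know $N$. Under (R2), both $L^+$ and $R^+$ have norm at most poly, and
$$L^+L=RR^+=I,\qquad H^+=R^+L^+.\tag{4}$$
We assume (R1) and (R2) through Section 7.

**Definition 4.5 (Decomposition).** The *decomposition* of the table is the family $\Pi_i=H_iH^+$.

By (4), $\Pi_i=LE_iL^+$, where $E_i$ projects onto the $i$-th block of coordinates. Hence $\Pi_i^2=\Pi_i$, $\Pi_i\Pi_j=0$ for $i\ne j$, $\operatorname{tr}\Pi_i=d_i-1$ and $\|\Pi_i\|\le\mathrm{poly}$.

### 4.2. Overview of the Approach

We borrow the division of roles from [HMNS25]. An *Orchestrator* finds the decomposition, an *Adapter* turns global observations into local ones, and a *local learner* recovers each component. Our components may all have the same alphabet, so projections onto sub-alphabets cannot separate them. The projections $\Pi_i$ take their place.

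## 5. The Adapter and the Local Learners

In this section we suppose that the $\Pi_i$ are estimable. Section 6 discharges this assumption.

### 5.1. From Global to Local Tables

**Proposition 5.1.** *For each $i$, a centered model with $\|G_i\|,\|G_i^{-1}\|\le\mathrm{poly}$ is estimable.*

*Proof.* Rounding $\operatorname{tr}\Pi_i$ gives $d_i$. The matrices $\Pi_iH=L_iR_i$ and $\Pi_iH^a=L_iY_i(a)R_i$ are estimable. Both $L_i$ and $R_i$ have $d_i-1$ singular values of size at least $1/\mathrm{poly}$.

Using (S2), choose $U$ with $d_i-1$ orthonormal columns spanning an estimate of the range of $L_i$. Then $C=U^\top L_i$ and its inverse have norm at most poly. The matrix $J=U^\top\Pi_iH=CR_i$ is estimable, and so is $J^+=R_i^+C^{-1}$. Now:

- column $a$ of $J$ is $C\rho_i(a)$;
- row $a$ of $\Pi_iHJ^+$ is $\lambda_i(a)C^{-1}$;
- $U^\top\Pi_iH^aJ^+=CY_i(a)C^{-1}$.

By (3), these are the blocks of the centered model for $G_i=F_i\operatorname{diag}(1,C^{-1})$. ∎

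### 5.2. Recovering the Parameters

For standard components we can undo the centering. We require:

**(R3)** $\sigma_{d_i}(M_i)\ge1/K$, all entries of $\pi_i$ are at least $1/K$, and $M_i$ has a $2\times2$ minor with disjoint row and column sets of absolute value at least $1/K$.

**(R4)** $\sigma_{d_i}(O_i)\ge1/K$.

Apart from the minor, which requires $d_i\ge4$, these are the usual assumptions for recovering one HMM. Fix a standard component satisfying them and drop its index. Call a list of vectors *well independent* if the matrix with these columns has a left inverse of norm at most poly.

For variables $c\in\mathbb R^\Sigma$ and $\tau\in\mathbb R$, define the linear forms
$$y=\alpha Oc,\qquad z=\tau-u\cdot c,$$
where $u=(u(a))_{a\in\Sigma}$. By (R4), the forms $y_1,\dots,y_d,z$ are well independent. The matrix
$$Z(c,\tau)=\sum_ac_aB(a)+\tau I=G^{-1}\big(M\operatorname{diag}(y)+zI\big)G\tag{5}$$
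has estimable coefficients. Let $\mathcal Q$ be the space of quadratic forms spanned by its $2\times2$ minors.

**Lemma 5.2.** *The space $\mathcal Q$ is spanned by $z^2$, the $y_vz$, and the $y_vy_w$ with $v\ne w$. The orthogonal projection onto $\mathcal Q$ is estimable.*

*Proof.* By Cauchy–Binet, the minors of $Z$ and those of $M\operatorname{diag}(y)+zI$ are linear combinations of each other, with coefficients of size at most poly. Let $\mu_v$ be column $v$ of $M$. The minors of the latter matrix in columns $v\neq w$ are the coordinates of
$$y_vy_w\,\mu_v\wedge\mu_w+y_vz\,\mu_v\wedge e_w+y_wz\,e_v\wedge\mu_w+z^2\,e_v\wedge e_w.\tag{6}$$
They lie in the stated span. Conversely, we extract each listed monomial with coefficients of size at most poly.

Number the states so that the minor in (R3) uses columns $1,2$. Then $\mu_1,\mu_2,e_1,e_2$ are well independent. So (6) yields $y_1y_2$, $y_1z$, $y_2z$ and $z^2$.

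Next let $w\notin\{1,2\}$. Since $\|\mu_w\|\ge1/K$, the vector $\mu_w$ is at distance at least $1/\mathrm{poly}$ from one of the two planes $\operatorname{span}(\mu_v,e_v)$, $v\in\{1,2\}$. For this $v$, the vectors $\mu_v,e_v,\mu_w$ are well independent. Subtracting the known terms in $y_vz$ and $z^2$ from (6), we can extract $y_wz$. Finally, any two columns of $M$ are well independent, so (6) yields every $y_vy_w$ with $v\ne w$.

The listed monomials are well independent quadratic forms. Every unit element of $\mathcal Q$ is therefore a combination of the minors of $Z$ with coefficients of size at most poly. Hence (S2) applies to the coefficient matrix of these minors. ∎

**Proposition 5.3.** *The vector $u$ is estimable. With probability at least $1-1/(3K^2)$, so are $\alpha$, $M$ and $O$, up to renaming states.*

*Proof.* Consider the following linear system in an unknown $u'\in\mathbb R^\Sigma$:
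$$(\tau-u'\cdot c)\,b\in\mathcal Q\quad\text{for every entry }b\text{ of }Z(c,0).\tag{7}$$
Its coefficients are estimable by Lemma 5.2. Since $u\cdot c=\pi y$, each $b$ is a combination of the $y_v$. Thus $u'=u$ is a solution.

We show that the system is well conditioned. First, every column $v$ of $M$ has an off-diagonal entry of size at least $1/\mathrm{poly}$. Indeed, $e_v-\pi_v\mathbf 1$ lies in $\ker\pi$ and has norm at least $1/2$, so $\|(I-M)e_v\|\ge1/\mathrm{poly}$. Either an off-diagonal entry is large or $1-M(v,v)$ is. In the second case, use
$$\pi_v(1-M(v,v))=\sum_{w\ne v}\pi_wM(w,v).$$
It follows from (5) that each $y_v$ is a combination of the entries $b$, with coefficients of size at most poly.

Now let $x$ be a linear form in $c$ such that every $xb$ is within $\delta$ of $\mathcal Q$. Then every $xy_v$ is within $\mathrm{poly}\cdot\delta$ of $\mathcal Q$. All forms in $\mathcal Q$ vanish where $y=e_v$ and $z=0$. Consequently, $|x(c)|\le\mathrm{poly}\cdot\delta$ whenever $\alpha Oc=e_v$ and $\|c\|\le\mathrm{poly}$.

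This applies to $c^v=(\alpha O)^+e_v$, and to $c^1+c'$ for unit $c'\in\ker O$. Every unit vector is a combination of such vectors with coefficients of total size at most poly. So $\|x\|\le\mathrm{poly}\cdot\delta$. The matrix of (7) thus has full column rank and least singular value at least $1/\mathrm{poly}$, and $u$ is estimable.

We obtain $\alpha=\sum_au(a)$, the matrices $\tilde X(a)=B(a)+u(a)I$, and their sum $\tilde X=\alpha G^{-1}MG$. Moreover,
$$\tilde X^{-1}\tilde X(a)=G^{-1}\operatorname{diag}(O(\cdot,a))\,G.$$
Combine these matrices with independent uniform coefficients from $[0,1]$. Any two rows of $O$ differ in some entry by at least $1/\mathrm{poly}$. With the stated probability, the eigenvalues of the combination are therefore $1/\mathrm{poly}$ apart. By (S3), the projectors $Q_v=G^{-1}e_ve_v^\top G$ are estimable. Finally,
$$O(v,a)=\operatorname{tr}\big(Q_v\tilde X^{-1}\tilde X(a)\big),\qquad \pi_v=e_1^\top Q_ve_1,\qquad \alpha\pi_vM(v,w)=e_1^\top Q_v\tilde XQ_we_1.\quad∎$$

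## 6. Discovering the Decomposition

The tables $H$ and $H^s$ only involve terms in which one component supplies every factor. With four factors, two components can supply a pair each. We isolate the resulting correction.

For $p,s,t,q\in S$, define the estimable quantity
$$\begin{aligned}\Delta(p,s,t,q)={}&(H^sH^+H^t)(p,q)+H(p,s)H(t,q)\\&+H(p,t)H(s,q)+H(p,q)H(s,t)-P(\bar p\,\bar s\,\bar t\,\bar q).\end{aligned}$$

**Lemma 6.1.** $\displaystyle\Delta(p,s,t,q)=\sum_i\big(H_i(p,t)H_i(s,q)+H_i(p,q)H_i(s,t)\big).$

*Proof.* Expand $P(\bar p\bar s\bar t\bar q)$ as in Proposition 4.4. By (3), assigning all four factors to component $i$ contributes
$$\lambda_i(p)Y_i(s)Y_i(t)\rho_i(q)+H_i(p,s)H_i(t,q).$$
The other surviving assignments contribute
$$\sum_{i\ne j}\big(H_i(p,s)H_j(t,q)+H_i(p,t)H_j(s,q)+H_i(p,q)H_j(s,t)\big).$$
By (4), $H^sH^+H^t=LY(s)Y(t)R$. Substitute this and $H=\sum_iH_i$ into the definition of $\Delta$. Only the two stated sums remain. ∎

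For an $S\times S$ matrix $C$, let $\Delta[C](p,q)=\sum_{s,t}\Delta(p,s,t,q)\,C(t,s)$. Define
$$\Phi(A)=\Delta[H^+A]\,H^+.$$

**Proposition 6.2.** *For every matrix $A$,*
$$\Phi(\Phi(A))-\Phi(A)=\sum_id_i\operatorname{tr}(\Pi_iA)\,\Pi_i.\tag{8}$$

*Proof.* Lemma 6.1 gives $\Delta[C]=\sum_i\big(H_iCH_i+\operatorname{tr}(H_iC)H_i\big)$. Hence
$$\Phi(A)=\sum_i\big(\Pi_iA\Pi_i+\operatorname{tr}(\Pi_iA)\Pi_i\big).$$
The identities following Definition 4.5 give $\sum_i\Pi_i\Phi(A)\Pi_i=\Phi(A)$ and $\operatorname{tr}(\Pi_i\Phi(A))=d_i\operatorname{tr}(\Pi_iA)$. Applying $\Phi$ again yields (8). ∎

**Corollary 6.3.** *With probability at least $1-1/(3K)$, the number $m$ is recovered and the $\Pi_i$ are estimable.*

*Proof.* Draw the entries of $A$ independently and uniformly from $[0,1]$. The matrix (8) has eigenvalues $\theta_i=d_i\operatorname{tr}(\Pi_iA)$, and possibly $\theta_0=0$ with projector $I-\sum_i\Pi_i$.

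Each difference of two of these numbers has the form $\operatorname{tr}(CA)$, where $C$ has an eigenvalue of modulus at least $2$. Some entry of $C$ thus has modulus at least $1/|S|$. The difference is therefore smaller than $\gamma$ in modulus with probability at most $2\gamma|S|$. Take $\gamma=1/\mathrm{poly}$, apply a union bound and (S3), and discard the eigenvalue zero. ∎

## 7. The Orchestrator

The complete algorithm has four steps.

1. Estimate the probabilities of words of length at most $4k$, and form $H$, the $H^s$ and $\Delta$.
2. For a random $A$, compute the spectral projectors of (8) for its nonzero eigenvalues.
3. For each projector, compute a centered model by Proposition 5.1.
4. If the components are standard and satisfy (R3) and (R4), solve (7) and diagonalize as in Proposition 5.3.

**Theorem 7.1.** *Let a system satisfy (R1) and (R2), and let $0<\varepsilon<1$. Given $k$, $K$ and one stream of length $(K/\varepsilon)^{O(1)}$ from any initial state, the algorithm runs in time $(K/\varepsilon)^{O(1)}$. With probability at least $1-1/K$, the following hold up to renaming components.*

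*(a) It returns $m$, all $d_i$, and a centered model of each component to within $\varepsilon$. Their composition defines a function $\hat P$ such that, for every $T$,*
$$\sum_{|w|=T}|\hat P(w)-P(w)|\le(1+\varepsilon)^T-1.$$

*(b) If the components are standard and satisfy (R3) and (R4), it returns every $\alpha_i$, $M_i$ and $O_i$ to within $\varepsilon$, up to renaming states.*

*The exponents are absolute constants, independent of the number of components.*

*Proof.* Take $\eta=\varepsilon/\mathrm{poly}$ in Lemma 3.4. Apply Corollary 6.3, Proposition 5.1 and, for (b), Proposition 5.3. Since $m\le K$, the failure probabilities sum to at most $1/K$.

It remains to bound $\hat P$. It is defined by the matrices $\hat P(a)I+\sum_i\hat B_i(a)^{(i)}$, where hats denote estimates, with $e_1\otimes\dots\otimes e_1$ as initial and final vector. These large matrices are never formed. Conjugation by $\bigotimes_iG_i$ turns the two vectors into $\pi$ and $\mathbf 1$, and the matrices into $X(a)+E(a)$, where
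$$E(a)=(\hat P(a)-P(a))I+\sum_i\big(G_i(\hat B_i(a)-B_i(a))G_i^{-1}\big)^{(i)}.$$
The matrix $\bar E=\sum_a|E(a)|$, with entrywise absolute values, has row sums at most $\mathrm{poly}\cdot\eta\le\varepsilon$. With $M=\sum_aX(a)$, expanding the products bounds the total error by
$$\pi\big((M+\bar E)^T-M^T\big)\mathbf 1\le(1+\varepsilon)^T-1.\quad∎$$

**Remark 7.2.** Under (R2), the Hankel matrix $(P(ww'))_{w,w'}$ has rank $\prod_id_i$, so no smaller monolithic model represents $P$.

To see this, note that the span of the vectors $X(w)\mathbf 1$ contains $e^{X(p)}\mathbf 1=\bigotimes_ie^{X_i(p)}\mathbf 1$ for every combination $p$ of elements of $S$. Rescale the $i$-th factor to lie in the hyperplane $\pi_ix=1$. The tuple of factors then has derivative $R$ at $p=0$, which is surjective. The factors therefore range independently over open subsets of these hyperplanes, and their tensor products span the whole space. The same argument with $L$ applies to the rows $\pi X(w)$.

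## 8. Evaluation of the Rank Condition

We now show that (R2) is typical, even when the total number of states far exceeds the number of symbols.

For one component, put $D=\alpha V^\top(M-I)V$. Both $D$ and $D^{-1}$ have norm at most poly. Let $*=\sum_aa$, so that the component's matrix for $*$ is $\alpha M$. From $M\mathbf 1=\mathbf 1$ and $\pi M=\pi$ we get
$$\rho([*,p])=D\rho(p),\qquad\lambda([*,p])=-\lambda(p)D.\tag{9}$$

### 8.1. Smoothed Systems

**Definition 8.1 (Smooth emissions).** Random emission matrices are *$K$-smooth* if, for a fixed set $\Sigma_0$ of $\lfloor n/2\rfloor$ symbols, all entries $O_i(v,a)$ with $a\in\Sigma_0$ are independent and have densities at most $K$.

For example, start from arbitrary emission matrices and mix each row with the uniform distribution at weight $\gamma$. Pair up the symbols. For each state and pair, move an independent uniform amount in $[-\gamma/n,\gamma/n]$ from one symbol to the other. The result is $K$-smooth for $K\ge n/\gamma$.

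We need two lemmas. The *leading part* of a map that is affine in each of $x_1,\dots,x_k$ is the linear map that it applies to $x_1\otimes\dots\otimes x_k$.

**Lemma 8.2.** *For $k\ge0$ and $0<\theta\le1$ there is $c>0$ with the following property. Let $x_1,\dots,x_k\in\mathbb R^\nu$ have independent coordinates with densities at most $K$. Let $f$ be a map into a Euclidean space, affine in each $x_j$, whose leading part $\Psi$ has at least $\theta\nu^k$ singular values of size at least $1$. Then*
$$\Pr\big(\|f\|<cK^{-2k}\big)\le k\nu^kK^{-c\nu}.$$

*Proof.* We use induction on $k$. For $k=0$, take $c=1$.

Let $k\ge1$. After composing $f$ with a contraction, we may assume that all singular values of $\Psi$ are $0$ or $1$, with at least $\theta\nu^k$ ones. Write $f=f_0+\sum_ax_k(a)f_a$, where $f_0$ and the $f_a$ depend on $x_1,\dots,x_{k-1}$. The leading part of $f_a$ is $\Psi_a=\Psi(\cdot\otimes e_a)$. The coefficient vectors of $f_a$ span a space $U_a$ of dimension at most $(2\nu)^{k-1}$.

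We choose indices $a_1,\dots,a_h$ deterministically, with $h=\lceil\theta\nu/2^k\rceil$. Let $Q_j$ project orthogonally onto the complement of $U_{a_1}+\dots+U_{a_{j-1}}$. It removes at most $\theta\nu^k/2$ dimensions, so $\|Q_j\Psi\|_F^2\ge\theta\nu^k/2$. Choose $a_j$ with $\|Q_j\Psi_{a_j}\|_F^2\ge\theta\nu^{k-1}/2$. This index is new, since $Q_j$ annihilates the earlier $\Psi_{a_i}$. As $\|Q_j\Psi_{a_j}\|\le1$, at least $\theta\nu^{k-1}/4$ of its singular values are at least $\sqrt\theta/2$.

Let $c'$ be the constant for $(k-1,\theta/4)$. Except with probability $(k-1)\nu^kK^{-c'\nu}$, every $j$ satisfies
$$\|Q_jf_{a_j}\|\ge\beta:=\tfrac12\sqrt\theta\,c'K^{-2(k-1)}.$$
Fix such $x_1,\dots,x_{k-1}$, and apply Gram–Schmidt to $f_{a_1},\dots,f_{a_h}$ to get orthonormal $g_1,\dots,g_h$. Then $\langle f,g_j\rangle$ has slope at least $\beta$ in $x_k(a_j)$ and does not depend on $x_k(a_i)$ for $i<j$.

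Reveal the other coordinates of $x_k$, and then $x_k(a_h),\dots,x_k(a_1)$. For $\|f\|<\beta/(2K^2)$, each of these must fall in a prescribed interval of length at most $K^{-2}$. This has probability at most $K^{-h}$. Take $c=\min(\sqrt\theta\,c'/4,\ \theta/2^k)$. ∎

**Lemma 8.3.** *For $k\ge1$ there is $c>0$ with the following property. Let $O^1,\dots,O^k\in[0,1]^{d\times\nu}$ have independent entries with densities at most $K$, where $d\le c\nu$ and $\nu\le K$. Fix subspaces $\Xi\subseteq(\mathbb R^d)^{\otimes k}$ and $W\subseteq(\mathbb R^\nu)^{\otimes k}$ of row vectors, of dimensions at most $d$ and $\nu^k/2$. With probability at least $1-K^{-c\nu}$, every $\xi\in\Xi$ satisfies*
$$\operatorname{dist}\big(\xi(O^1\otimes\dots\otimes O^k),W\big)\ge cK^{-3k}\|\xi\|.$$

*Proof.* A unit $\xi$ has a coordinate $\xi_{v_1\dots v_k}$ of modulus at least $K^{-k}$. Let $x_j$ be row $v_j$ of $O^j$, and condition on all other rows. Project $\xi(O^1\otimes\dots\otimes O^k)$ onto $W^\perp$ and divide by that coordinate. The result is affine in each $x_j$, and its leading part is the projection onto $W^\perp$.

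Let $c_0$ be the constant of Lemma 8.2 for $\theta=1/2$. The distance for this $\xi$ is then at least $c_0K^{-3k}$, except with probability $k\nu^kK^{-c_0\nu}$.

The Kronecker product has norm at most $K^k$. It therefore suffices, at the cost of a factor $2$, to treat a net of mesh $c_0K^{-4k}/2$ in the unit sphere of $\Xi$. There is such a net with at most $(6K^{4k}/c_0)^d$ points. The total failure probability is at most $K^{Cd-c_0\nu}$, with $C$ depending only on $k$. Choose $c$ small enough. ∎

**Theorem 8.4.** *For every $k\ge1$ there is $c_k>0$ such that the following holds. Fix weights and transition matrices satisfying (R1) and (R3), with $d_i\le c_kn$ and $N\le c_kn^k$. Let the components be standard, with $K$-smooth emissions. With probability at least $1-K^{-c_kn}$, conditions (R2) and (R4) hold with $K^{O_k(1)}$ in place of $K$. All parameters can then be learned to within $\varepsilon$ in time $(K/\varepsilon)^{O_k(1)}$.*

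*Proof.* Choose disjoint sets $\Gamma_1,\dots,\Gamma_k\subseteq\Sigma_0$ of size $\nu=\lfloor n/(2k)\rfloor$. Keep only the columns of $R$, and the rows of $L$, indexed by $[a_k,[\dots,[a_2,a_1]]]$ with $a_j\in\Gamma_j$. This cannot increase $\sigma_N$. For small $c_k$ we have $N\le\nu^k/2$.

Fix a component $i$, omit its index from its parameters, and let $O^j$ be the restriction of its emission matrix to $\Gamma_j$. Since $X_i(a)=\alpha M\operatorname{diag}(O(\cdot,a))$, a retained column of $R_i$ is a $k$-linear function $\Lambda(o_1,\dots,o_k)$ of the vectors $o_j=O(\cdot,a_j)$. The map $\Lambda$ does not depend on the emissions. For $z\in\mathbb R^{d-1}$, let $\xi_z$ be the coefficient tensor of $z^\top\Lambda$. Then
$$z^\top R_i=\xi_z(O^1\otimes\dots\otimes O^k).$$
The computation behind (9) gives
$$\Lambda(o,\mathbf 1,\dots,\mathbf 1)=\alpha D^{k-1}V^\top(I-\mathbf 1\pi)Mo.$$
For $o=M^{-1}VD^{1-k}z$ this equals $\alpha z$. Hence $\|\xi_z\|\ge K^{-O(k)}\|z\|$.

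Let $W_i$ be the span of the rows of all other $R_j$. It is independent of $O^1,\dots,O^k$. Lemma 8.3, applied to $\Xi=\{\xi_z\}$, gives
$$\operatorname{dist}(z^\top R_i,W_i)\ge K^{-O_k(1)}\|z\|\quad\text{for all }z.$$
Suppose this holds for every $i$. A unit vector $(z_1,\dots,z_m)$ has a block with $\|z_i\|\ge m^{-1/2}$, and $\|\sum_jz_j^\top R_j\|\ge\operatorname{dist}(z_i^\top R_i,W_i)$. So $\sigma_N(R)\ge K^{-O_k(1)}$.

For $L$, the corresponding form takes the value $\pm\alpha\,\pi\operatorname{diag}(o)VD^{k-1}z$ at $(o,\mathbf 1,\dots,\mathbf 1)$. For $o=VD^{k-1}z$, its modulus is $\alpha\sum_v\pi_vo_v^2\ge K^{-2}\|o\|^2$. Its coefficient tensor thus also has norm at least $K^{-O(k)}\|z\|$, and the same argument bounds $\sigma_N(L)$. Condition (R2) follows from $\sigma_N(H)\ge\sigma_N(L)\sigma_N(R)$.

Condition (R4) is Lemma 8.3 with one factor, $\Xi=\mathbb R^d$ and $W=0$. In all, we have used that lemma at most $3K$ times. Since $4\le d_i\le c_kn$, decreasing $c_k$ forces $n$ to be large and absorbs this union bound. ∎

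### 8.2. Generic Systems

Without quantitative bounds, no restriction on the sizes is needed.

**Proposition 8.5.** *Fix any $n\ge2$ and $d_1,\dots,d_m$, and let $k=N$. Then $H$ has rank $N$ for almost every system, and for almost every system of standard components.*

*Proof.* The entries of $H$ are rational functions of the parameters on the convex domain where all parameters are positive. It suffices to find one positive standard system of rank $N$.

Choose positive symmetric $M_i$ with simple nonzero eigenvalues. Choose the weights so that $\mathbf D=\bigoplus_iD_i$ has simple eigenvalues. Fix a symbol $a$. As $O_i(\cdot,a)$ varies, each of $\rho_i(a)$ and $\lambda_i(a)$ ranges over an open set. We can therefore make the stacked vectors $\rho(a)$ and $\lambda(a)$ nonzero in every coordinate of an eigenbasis of $\mathbf D$.

By (9), the column span of $R$ contains $\mathbf D^j\rho(a)$, and the row span of $L$ contains $\lambda(a)\mathbf D^j$, for $0\le j<N$. Both families are bases by the Vandermonde determinant. ∎

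## 9. Conclusion

We have shown that non-degenerate interleavings of HMMs can be learned without constructing their product state space. Order discrepancies make the contributions of the components additive, and a fourth-order identity separates them. For smoothed standard components, this gives polynomial-time recovery of any polynomial number of sources over a common alphabet.

Our guarantee concerns the models of the sources and does not attribute individual symbols to them. It assumes a memoryless switch, and (R2) excludes identical copies of a component. Removing these two restrictions is a natural next step. Another is to extend the smoothed analysis to components with more states than symbols, for which Proposition 8.5 gives only a qualitative statement.

## References

- [ADM+18] N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi, S. Vempala. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. NeurIPS, 2018.
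- [BCMV14] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
- [BCPV19] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.
- [BESV24] A. Bhaskara, E. Evert, V. Srinivas, A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. STOC, 2024.
- [BGK04] T. Batu, S. Guha, S. Kannan. Inferring mixtures of Markov chains. COLT, 2004.
- [BZLW24] J. Bao, M. Zhu, Y. Li, S. Wang. Representation and de-interleaving of mixtures of hidden Markov processes. arXiv:2406.00416, 2024.
- [Car91] J.-F. Cardoso. Super-symmetric decomposition of the fourth-order cumulant tensor. ICASSP, 1991.
- [Car98] J.-F. Cardoso. Multidimensional independent component analysis. ICASSP, 1998.
- [Cha96] J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences* 137, 1996.
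- [Fli83] M. Fliess. Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Inventiones Mathematicae* 71, 1983.
- [GKV16] R. Gupta, R. Kumar, S. Vassilvitskii. On mixtures of Markov chains. NeurIPS, 2016.
- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78, 2012.
- [HMNS25] L. Henry, M. R. Mousavi, T. Neele, M. Sammartino. A detailed account of compositional automata learning through alphabet refinement. arXiv, 2025.
- [Lan08] N. Landwehr. Modeling interleaved hidden processes. ICML, 2008.
- [LM25] A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.
- [ML14] A. Minot, Y. M. Lu. Separation of interleaved Markov chains. Asilomar Conference on Signals, Systems and Computers, 2014.
- [MR06] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability* 16, 2006.
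- [Ree58] R. Ree. Lie elements and an algebra associated with shuffles. *Annals of Mathematics* 68, 1958.
- [SKLV17] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS, 2017.
- [SS90] G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.
- [SSW12] G. Seroussi, W. Szpankowski, M. J. Weinberger. Deinterleaving finite memory processes via penalized maximum likelihood. *IEEE Transactions on Information Theory* 58, 2012.
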